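# Optimal projection for parametric importance sampling when the sample size is proportional to the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Masri, Morio and Simatos found the rank-$k$ perturbation of the identity that gives the best Gaussian importance sampling density in Kullback–Leibler divergence. Their solution requires the exact mean and covariance matrix of the zero-variance density. We solve the same problem when only $M$ draws from that density are available in dimension $n$, with $n/M\to\gamma\in(0,\infty)$. We give an explicit formula for the smallest excess divergence that can be guaranteed, and an algorithm that attains it for a large class of non-Gaussian targets. The matching lower bound covers every rule based on the sample. The optimal directions combine extreme empirical eigenvectors with spectral components of the empirical mean. For $\gamma<1$ the worst-case excess is exactly $\frac\gamma2+\frac k2\log\frac1{1-\gamma}$, so the known optimum is recovered as $\gamma\to0$.

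## 1. Introduction

Importance sampling (IS) estimates an integral $E=\int\phi f$ by drawing from an auxiliary density and reweighting. The number of draws it needs is closely tied to the Kullback–Leibler (KL) divergence between the zero-variance density $\phi f/E$ and the auxiliary density [8]. One therefore tries to make this divergence small within a parametric family, most often the Gaussian one.

In high dimension, the errors made in fitting a full covariance matrix outweigh the benefit of the fit. One remedy is to modify the variance in only $k$ directions [2, 3]. El Masri, Morio and Simatos [1] showed that the best directions are eigenvectors associated with extreme eigenvalues of the covariance matrix of the zero-variance density. That matrix is unknown, so their algorithm uses its empirical version. Their experiments have five sample points per dimension, a regime in which empirical eigenvectors are inconsistent. They observe that the direction of the empirical mean sometimes does better, and they ask how the directions should be estimated.

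This paper answers that question when the sample size is proportional to the dimension. We determine the best divergence that can be guaranteed from the sample, up to an additive $o(1)$, and we construct directions that reach it.

Section 2 fixes the notation. Section 3 discusses earlier work and states the main result, which is proved in Section 4. Section 5 checks the assumptions on two classes of integrands and works out the case of a rare half-space. Section 6 concludes.

## 2. Importance Sampling

Let $f$ be the standard Gaussian density on $\mathbb R^n$, and let $\phi\ge0$ satisfy $0<E=\int\phi f<\infty$. Independent draws $Y_i$ from a positive density $g$ give the unbiased estimator
$$\hat E_N=\frac1N\sum_{i=1}^N\phi(Y_i)\frac{f(Y_i)}{g(Y_i)}.\tag{2.1}$$
We call the zero-variance density $g^*=\phi f/E$ the *target*. We assume that it has finite second moments, and denote its mean by $m$ and its covariance matrix by $\Sigma$. We write $g_{a,\Gamma}$ for the density of $\mathcal N(a,\Gamma)$, and $D(g^*,g)=\int g^*\log(g^*/g)$.

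The Gaussian density closest to $g^*$ is $g_{m,\Sigma}$. We measure the distance between them by the affine invariant quantity
$$\kappa=\mathbb E_{g^*}\Big[\Big(1+\log_+\frac{g^*(X)}{g_{m,\Sigma}(X)}\Big)^{5/2}\Big].$$

Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. For a subspace $V$, $P_V$ is the orthogonal projector on $V$, and $\Sigma_V$ is $P_V\Sigma P_V$ seen as an operator on $V$. Scalar functions act on symmetric matrices through their eigenvalues. "With high probability" means with probability tending to one as $n\to\infty$.

## 3. Main result and positioning of the paper

### 3.1. Projecting on an estimated subspace

Let $\mathcal L_{n,k}$ be the set of positive-definite matrices $\Gamma$ with $\operatorname{rank}(\Gamma-I)\le k$. Let $\ell(x)=x-1-\log x$. For a positive-definite operator $A$, let $\Lambda(A)$ be the sum of the $k$ largest eigenvalues of $\ell(A)$, or of all of them if there are fewer than $k$.

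Theorem 3.1 of [1] states that $D(g^*,g_{a,\Gamma})$ is minimized over $\mathbb R^n\times\mathcal L_{n,k}$ at $a=m$ and
$$\Gamma=\Sigma_k=I+\sum_{i\le k}(\lambda_i-1)d_id_i^\top ,$$
where $(\lambda_i,d_i)$ are the eigenpairs of $\Sigma$ ordered by decreasing $\ell(\lambda_i)$. A similar selection from both ends of the spectrum appears in extreme components analysis [20]. We study the *excess divergence*
$$\mathcal E(a,\Gamma)=D(g^*,g_{a,\Gamma})-D(g^*,g_{m,\Sigma_k})\ge0$$
when $(a,\Gamma)$ must be computed from an i.i.d. sample $X_1,\dots,X_M$ drawn from $g^*$.

Later work on this approach does not determine the optimal excess. The subspaces of [4], like those of [3], use gradients. Beh, Shadmi and Simatos [5] give sufficient growth rates for the sample size, and Beh, Morio and Simatos [6] find the threshold for consistent estimation of $\Sigma$ from weighted samples. Both assume that $E$ is bounded away from zero. For rare half-spaces, [7] expresses the divergence in terms of given errors in the parameters.

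The closest statistical result is due to Donoho, Gavish and Johnstone [9]. They consider centered Gaussian data, $\gamma\le1$, and finitely many fixed eigenvalues larger than one. They find the optimal shrinkage of the empirical eigenvalues for many losses, including the present one. Three things differ here:

- The target is not Gaussian, and need not be a linear image of independent variables.
- The number of eigenvalues different from one may grow, and they may tend to zero.
- The mean is unknown and carries information on the eigenvectors, so correcting the empirical eigenvalues is no longer optimal.

Several ideas used below come from elsewhere. The spectral measures of spiked matrices are known in the classical setting [10, 11]. Filtering a vector through the spectrum of a spiked empirical covariance matrix is studied for regression in [12, 13]. The improvement of empirical eigenvectors by auxiliary directions is studied in [14], and the re-estimation of variances on held-out data in [15].

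### 3.2. Main result of the paper

All objects except $k$ and $\gamma$ may depend on $n$.

**Assumption A.** We have $n/M\to\gamma\in(0,\infty)$, and there are constants $C_0\ge1$ and $\alpha\in(0,1)$ such that
$$\Sigma\preceq C_0I,\qquad \|\Sigma-I\|_F^2+\kappa^2=O(n^\alpha).$$
If $\gamma\ge1$, we also require $\Sigma\succeq I/C_0$.

There is no condition on $m$, on the size of $E$, or on gaps between eigenvalues. The assumption holds for every $\phi$ for which crude Monte Carlo has bounded relative variance. If $\gamma<1$, it also holds for arbitrarily rare convex events of intrinsic dimension at most $n^{1/6}$ (Proposition 5.1).

Let $s_\pm=(1\pm\sqrt\gamma)^2$, and let
$$\mu(ds)=\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\gamma s}\mathbf 1_{[s_-,s_+]}(s)\,ds+\Big(1-\frac1\gamma\Big)_+\delta_0$$
be the Marchenko–Pastur law. Define
$$h_s(\lambda)=\frac{\gamma\lambda}{\gamma\lambda+(\lambda-1)(\lambda-s)},\qquad R=\int\Big(h_s(\Sigma)^{-1}+\frac{mm^\top}\gamma\Big)^{-1}\mu(ds).\tag{3.1}$$
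We will see that $0\preceq R\preceq I$. Set
$$\Sigma^{(\gamma)}=I+(I-R)^{1/2}(\Sigma-I)(I-R)^{1/2},\qquad \Delta=\tfrac12\Big(m^\top Rm+\Lambda(\Sigma)-\Lambda(\Sigma^{(\gamma)})\Big).\tag{3.2}$$

> **Theorem 3.1.** Suppose that Assumption A holds.
>
> (i) The output $(\tilde a,\tilde\Gamma)$ of Algorithm 1 below satisfies $\mathcal E(\tilde a,\tilde\Gamma)\le\Delta+o_{\mathbb P}(1)$.
>
> (ii) Let $O$ be a uniformly distributed orthogonal matrix, and take $g_{Om,O\Sigma O^\top}$ as the target. Every measurable rule that maps the sample to $(a,\Gamma)\in\mathbb R^n\times\mathcal L_{n,k}$ satisfies $\mathcal E(a,\Gamma)\ge\Delta-o_{\mathbb P}(1)$. The rule may be randomized and may know $(m,\Sigma)$, but not $O$.

The targets in (ii) satisfy Assumption A and share the same $\Delta$. Thus $\Delta$ is the exact asymptotic minimax excess, in probability, over the admissible targets whose first two moments are prescribed up to a rotation. A single algorithm attains it for all these moments.

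The optimal divergence can be written as
$$D(g^*,f)-\tfrac12|(I-R)^{1/2}m|^2-\tfrac12\Lambda(\Sigma^{(\gamma)}).$$
This is the optimum of [1] with $m$ and $\Sigma-I$ contracted by $(I-R)^{1/2}$. The matrix $R$ describes the part of the parameters that the sample does not reveal.

**Algorithm 1.**

*Data:* the sample $X_1,\dots,X_M$ and the rank $k$.

*Result:* an auxiliary density $g_{\tilde a,\tilde\Gamma}$ for use in (2.1).

1. Let $M_2=\lceil n/\log n\rceil$, and let $q$ be the largest power of two not exceeding $n/\log^2n$. Compute the empirical mean $\hat m$ and covariance matrix $\hat\Sigma$ of the first $M-M_2$ points.
2. Let $V$ be spanned by eigenvectors of $\hat\Sigma$ for its $q$ smallest and $q$ largest eigenvalues, together with the vectors $\mathbf 1_{[j/q,(j+1)/q)}(\hat\Sigma)\,\hat m$ for $j\ge0$.
3. Project the last $M_2$ points on $V$. Let $\tilde a$ be their mean and $\tilde\Sigma$ their empirical covariance operator on $V$. If $\tilde\Sigma$ is singular, return $f$.
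4. Order the eigenpairs $(\tilde\lambda_i,\tilde d_i)$ of $\tilde\Sigma$ by decreasing $\ell(\tilde\lambda_i)$, and set $\tilde\Gamma=I+\sum_{i\le k}(\tilde\lambda_i-1)\tilde d_i\tilde d_i^\top$.

**Remark 3.2.** With $\theta=\lambda-1$, let $c(\lambda)=(\theta^2-\gamma)/(\theta^2+\gamma\theta)$ if $|\theta|>\sqrt\gamma$, and $c(\lambda)=0$ otherwise. This is the usual limiting squared cosine between a true and an empirical eigenvector [10]. The Sherman–Morrison formula and (4.7) below give
$$I-R=c(\Sigma)+\int\frac{h_s(\Sigma)\,mm^\top h_s(\Sigma)}{\gamma+m^\top h_s(\Sigma)m}\,\mu(ds).\tag{3.3}$$
For $m=0$ one recovers the shrunken eigenvalues $1+\theta c(\lambda)$ of [9]. The integral is the additional information carried by the empirical mean. It is present even when $|\theta|\le\sqrt\gamma$, where the extreme empirical eigenvectors are uninformative.

### 3.3. Price of the number of dimensions $k$

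**Corollary 3.3.** Let $n>k$. The supremum of $\Delta$ over $m\in\mathbb R^n$ and $\Sigma\succ0$ equals
$$\frac\gamma2+\frac k2\log\frac1{1-\gamma}\quad\text{if }\gamma<1,\qquad+\infty\quad\text{if }\gamma\ge1.$$

For $\gamma<1$, the mean therefore costs at most $\gamma/2$ and each direction at most $-\frac12\log(1-\gamma)$, however small $E$ is.

## 4. Proof of Theorem 3.1

The first step reduces the problem to the choice of a subspace. The second replaces the sample by a Gaussian one. The third and fourth compute the value of the relevant subspaces, and the last two prove (i) and (ii). Constants $C$ depend only on $(k,\gamma,C_0)$.

### First step: reduction to a subspace

Expanding the Gaussian log-densities gives
$$2\mathcal E(a,\Gamma)=(m-a)^\top\Gamma^{-1}(m-a)+\Lambda(\Sigma)-\operatorname{tr}\big((I-\Gamma^{-1})\Sigma\big)+\log\det\Gamma.\tag{4.1}$$
Suppose that $a$ and the range of $\Gamma-I$ lie in a subspace $V$. The first term is then $|P_{V^\perp}m|^2+(P_Vm-a)^\top\Gamma^{-1}(P_Vm-a)$, and the trace involves only $\Sigma_V$. By the theorem of [1] applied in $V$, the minimum of $2\mathcal E$ over such pairs is
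$$J(V)=|P_{V^\perp}m|^2+\Lambda(\Sigma)-\Lambda(\Sigma_V).\tag{4.2}$$
Taking $m=0$ shows that $\Lambda(\Sigma_V)$ is nondecreasing in $V$.

The function $x\mapsto\ell(e^x)$ is $C_0$-Lipschitz on $(-\infty,\log C_0]$. Hence, for $0\prec A,A'\preceq C_0I$,
$$e^{-\eta}A\preceq A'\preceq e^\eta A\quad\Longrightarrow\quad|\Lambda(A)-\Lambda(A')|\le kC_0\eta.\tag{4.3}$$

### Second step: a Gaussian coupling

For $X\sim g^*$, the vector $Z=\Sigma^{-1/2}(X-m)$ is centered with identity covariance. Write its density as $\rho f$, so that $\kappa=\mathbb E(1+\log_+\rho(Z))^{5/2}$.

Let $\mathcal O_N$ be the group of orthogonal $N\times N$ matrices that fix $\mathbf 1=(1,\dots,1)^\top$. Left multiplication of an $N\times n$ matrix by an element of $\mathcal O_N$ preserves the empirical mean and covariance matrix of its rows.

**Lemma 4.1.** Let $\mathbf Z$ have $N$ independent rows distributed as $Z$. It can be coupled with an $N\times n$ standard Gaussian matrix $\mathbf G$ so that
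$$\mathbb E\min_{H\in\mathcal O_N}\|\mathbf Z-H\mathbf G\|_F\le C\kappa\log(N+1),$$
where $C$ is an absolute constant.

The proof combines Lindeberg's replacement method, the hypercontractive bound on Hermite weights [16], and a second-moment computation of the kind used in [17].

*Proof.* By Kantorovich–Rubinstein duality, it suffices to bound $\mathbb EF(\mathbf Z)-\mathbb EF(\mathbf G)$ for $F$ that is $1$-Lipschitz and $\mathcal O_N$-invariant. We show that, for every $N$ and every such $F$,
$$|\mathbb EF(Z,G_2,\dots,G_N)-\mathbb EF(G_1,\dots,G_N)|\le C\kappa/N.\tag{4.4}$$
The lemma then follows by replacing the rows one at a time. At the $j$th replacement, condition on the last $N-j$ rows and apply (4.4) to the first $j$ rows.

Assume $\mathbb EF(\mathbf G)=0$. The Gaussian Poincaré inequality gives $\mathbb EF(\mathbf G)^2\le1$. The function $\psi(x)=\mathbb EF(x,G_2,\dots,G_N)$ is $1$-Lipschitz and centered under $f$. We work in $L^2(f)$, and write $\Pi_d$ for the projector on the Hermite polynomials of degree $d$. Put $\tilde\psi=\psi-\Pi_1\psi-\Pi_2\psi$. Since $Z$ and $G_1$ have the same first two moments, the left side of (4.4) equals $|\int\tilde\psi\rho f|$.

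Let $\tau,\tau'$ be the first rows of two independent uniform elements of $\mathcal O_N$, and let $\xi=\tau^\top\tau'$. By invariance, $\langle\psi,u\rangle=\mathbb E[F(\mathbf G)\,\mathbb E_\tau u(\mathbf G^\top\tau)]$ for $u\in L^2(f)$. The Cauchy–Schwarz inequality and Mehler's formula give
$$\langle\psi,u\rangle^2\le\sum_{d\ge0}\mathbb E[\xi^d]\,\|\Pi_du\|_2^2.\tag{4.5}$$
For $N\ge2$ we have $\xi=1/N+(1-1/N)\zeta$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. For $N=1$ we have $\xi=1$. In both cases $0\le\mathbb E\xi^3\le3/N^2$, and $\sqrt N\xi$ is sub-Gaussian with an absolute constant.

We claim that if $0\le\sigma\le e^L$, $\int\sigma f=1$ and $L\ge1$, then
$$|\langle\tilde\psi,\sigma\rangle|\le CL^{5/2}/N.\tag{4.6}$$
Gaussian hypercontractivity gives, for $0\le r\le1$,
$$\sum_dr^d\|\Pi_d\sigma\|_2^2\le\|\sigma\|_{1+r}^2\le e^{2Lr}.$$
Taking $r=1/L$ yields $\sum_dL^{-d}\|\Pi_d\sigma\|_2^2\le e^2$. Treating $r\le1/L$ and $r>1/L$ separately, we obtain
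$$\sum_{d\ge4}r^d\|\Pi_d\sigma\|_2^2\le e^2(Lr)^4e^{2Lr}.$$

If $L^2\le N$, apply (4.5) to $u=\sum_{d\ge3}\Pi_d\sigma$. This gives
$$\langle\tilde\psi,\sigma\rangle^2\le\frac{3e^2L^3}{N^2}+e^2L^4\,\mathbb E\big[\xi^4e^{2\sqrt N|\xi|}\big]\le\frac{CL^4}{N^2}.$$
If $L^2>N$, use that $\psi$ and $\Pi_1\psi$ are centered and $1$-Lipschitz. Gaussian concentration and the entropy inequality bound both $|\langle\psi,\sigma\rangle|$ and $|\langle\Pi_1\psi,\sigma\rangle|$ by $\sqrt{2L}$. Moreover, (4.5) gives $|\langle\Pi_2\psi,\sigma\rangle|\le CL/\sqrt N$. Each of these bounds is at most $CL^{5/2}/N$, which proves (4.6).

Finally, write $\rho\,\mathbf 1\{j-1\le\log_+\rho<j\}=p_j\sigma_j$ with $\int\sigma_jf=1$, omitting the indices with $p_j=0$. Then $\sigma_j\le e^{L_j}$ with $L_j=j+\log(1/p_j)$. If $p_j\ge e^{-j}$, then $L_j\le2j$. Otherwise $p_jL_j^{5/2}\le C\sqrt{p_j}\le Ce^{-j/2}$. Hence $\sum_jp_jL_j^{5/2}\le C\kappa$, and summing (4.6) proves (4.4). $\square$

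All the sample sizes used below satisfy $\kappa\log N=o(\sqrt N)$. Let $(\bar Z,S_Z)$ and $(\bar G,S_G)$ be the empirical means and covariance matrices of the coupled samples. Lemma 4.1 gives
$$|\bar Z-\bar G|=o_{\mathbb P}(1),\qquad\sup_{|x|=1}\big|(x^\top S_Zx)^{1/2}-(x^\top S_Gx)^{1/2}\big|=o_{\mathbb P}(1).\tag{C}$$

We use the following classical Gaussian facts.

- The matrix $S_G$ is orthogonally invariant and independent of $\bar G\sim\mathcal N(0,I/N)$.
- If $n/N\to\gamma$, the spectral distribution of $S_G$ converges to $\mu$.
- On a fixed subspace of dimension $d$, the square roots of the eigenvalues of the compression of $S_G$ lie in $[1-\sqrt{d/N},\,1+\sqrt{d/N}]$, up to $o_{\mathbb P}(1)$ [18].

### Third step: spectral computations

*The limiting measures.* The measure $s\mu(ds)$ is the semicircle law with mean $1+\gamma$ and variance $\gamma$. Its transform $\chi(z)=\int s\mu(ds)/(z-s)$ satisfies $z=1+\gamma+\gamma\chi+1/\chi$, with $|\chi|<\gamma^{-1/2}$ off $[s_-,s_+]$. The boundary values on that interval satisfy $|\chi|^2=1/\gamma$ and $\operatorname{Re}\chi=(s-1-\gamma)/(2\gamma)$.

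For $\theta=\lambda-1$, the function $\chi/(1-\theta\chi)$ is the transform of a probability measure $\nu_\lambda$. On $(s_-,s_+)$ we have $|1-\theta\chi|^{-2}=h_s(\lambda)/\lambda$. There is a pole exactly when $|\theta|>\sqrt\gamma$. It lies at $z(\lambda)=\lambda(1+\gamma/\theta)>0$ and has residue $1-\gamma/\theta^2$. Stieltjes inversion therefore gives $\lambda\nu_\lambda(ds)=s\mu_\lambda(ds)$, where
$$\mu_\lambda(ds)=h_s(\lambda)\mu(ds)+c(\lambda)\delta_{z(\lambda)}.$$

As $z\uparrow0$ we have $\chi(z)\to-1/\max(1,\gamma)$, so $\mu_\lambda((0,\infty))=\lambda/(\max(1,\gamma)+\theta)$. If $\gamma>1$, then $\mu_\lambda(\{0\})=(\gamma-1)/(\gamma+\theta)$. In all cases $\mu_\lambda$ is a probability measure, that is,
$$\int h_s(\lambda)\mu(ds)=1-c(\lambda).\tag{4.7}$$
This proves (3.3) and $0\preceq R\preceq I$.

The denominator of $h_s(\lambda)$ is $\theta^2-\theta(s-1-\gamma)+\gamma$, which is at least $(s_+-s)(s-s_-)/4$. When $\gamma\ge1$ and $1/C_0\le\lambda\le C_0$, it is also at least $C_0^{-2}-C_0s$. Thus, for all $\lambda$ allowed by Assumption A and $\mu$-almost all $s$,
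$$C^{-1}\le h_s(\lambda)/\lambda\le\bar h(s),\qquad\text{where }\int\bar h\,d\mu<\infty.\tag{4.8}$$
On the part of the support of $\mu$ at any fixed positive distance from $s_\pm$, the function $\bar h$ is bounded and $\log(h_s(\lambda)/\lambda)$ is uniformly continuous in $(s,\lambda)$.

*Functions of $\hat\Sigma$.* Let $(\hat m,\hat\Sigma)$ be computed from $M$ or $M-M_2$ points, and put $e=\hat m-m$. Let $W_0$ be spanned by the eigenvectors of $\Sigma$ with $|\lambda-1|>n^{-(1-\alpha)/4}$. Then $\dim W_0=O(n^{(1+\alpha)/2})=o(q)$. Let $\Sigma_0$ equal $\Sigma$ on $W_0$ and $I$ on $W_0^\perp$. Define
$$\Theta=\Sigma_0-I,\qquad|x|_0^2=x^\top\Sigma_0x,\qquad W_1=W_0+\mathbb Rm,\qquad W=W_1+\mathbb Re.$$
The subspaces $W_0$, $W_1$ and $W$ are invariant under $\Sigma_0$.

Put $S=\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}$. We have $\|\Sigma_0^{-1/2}\Sigma^{1/2}-I\|\to0$ and $\|\Sigma^{1/2}-I\|_F^2=o(n)$. So (C) gives $\|S-S_G\|=o_{\mathbb P}(1)$ and $|e-\bar G|=o_{\mathbb P}(1)$. In particular,
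$$|e|^2=\gamma+o_{\mathbb P}(1),\qquad|P_{W_1}e|=o_{\mathbb P}(1).\tag{4.9}$$

For each fixed $j$,
$$P_WS^jP_W=\Big(\int s^jd\mu\Big)P_W+o_{\mathbb P}(1)\quad\text{in operator norm.}\tag{4.10}$$
To see this, first replace $S$ by $S_G$ and $W$ by $W_1+\mathbb R\bar G$, which is independent of $S_G$. The statement then follows from orthogonal invariance, concentration on the sphere, and a net of cardinality $e^{o(n)}$. By (4.9), every unit vector of $W$ is uniformly $o_{\mathbb P}(1)$-close to that subspace, which gives (4.10).

Now expand $S(\Sigma_0S)^j$ as the sum of the products $S^{i_1}\Theta S^{i_2}\cdots\Theta S^{i_p}$, over positive integers with $i_1+\dots+i_p=j+1$. Since $\Theta=P_W\Theta P_W$, (4.10) gives
$$P_WS(\Sigma_0S)^jP_W=\pi_j(\Sigma_0)P_W+o_{\mathbb P}(1),\qquad\sum_{j\ge0}\frac{\pi_j(\lambda)}{z^{j+1}}=\sum_{p\ge1}\theta^{p-1}\chi(z)^p.$$
The last sum is $\chi/(1-\theta\chi)$, so $\lambda\pi_j(\lambda)=\int s^{j+1}d\mu_\lambda$.

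Write $\bar F(\lambda)=\int Fd\mu_\lambda$. Since $\hat\Sigma^{j+1}=\Sigma_0^{1/2}S(\Sigma_0S)^j\Sigma_0^{1/2}$, we have shown that, for $F(s)=s^{j+1}$,
$$x^\top F(\hat\Sigma)x=x^\top\bar F(\Sigma_0)x+o_{\mathbb P}(1)|x|_0^2\quad\text{uniformly in }x\in W.\tag{4.11}$$
The supports of the $\mu_\lambda$ lie in a fixed compact interval, and so does the spectrum of $\hat\Sigma$ with high probability. Also $x^\top\hat\Sigma x\le\|S\||x|_0^2$ and $\int s\,d\mu_\lambda=\lambda$. Approximating $F(s)/s$ by polynomials thus extends (4.11) to every continuous $F$ that vanishes near $0$. If $\gamma\ge1$, then $|x|^2\le C_0|x|_0^2$, and (4.11) holds for every continuous $F$.

*Cells.* Fix a small $\delta=2^{-j}$. An interval $b=[i\delta,(i+1)\delta)$ is called a *cell* if it lies in $[s_-+\delta,s_+-\delta]$, or if $i=0$ and $\gamma>1$. We use the following projectors.

- $P_b=\mathbf 1_b(\hat\Sigma)$.
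- $Q_b$ is the projector on $U_b=\operatorname{range}(P_b)\cap\hat m^\perp$, and $Q=\sum_bQ_b$.
- $P_{\rm rem}$ is the spectral projector of $\hat\Sigma$ for the set $[s_0,s_++\delta]\setminus\bigcup b$. Here $s_0=s_--\delta$ if $\gamma<1$, and $s_0=0$ otherwise.

Let $w_b=2\int_b\bar h\,d\mu$. We write $\omega(\delta)$ for deterministic quantities, independent of $n$, that tend to zero with $\delta$.

**Lemma 4.2.** For each small $\delta$, the following hold with high probability.

(a) For every cell, $\dim U_b\ge n\mu(b)/2$, and $|P_bx|^2\le w_b|x|_0^2$ for all $x\in W$.

(b) At most $q$ eigenvalues of $\hat\Sigma$ lie outside $[s_0,s_++\delta]$, and $|P_{\rm rem}x|^2\le\omega(\delta)|x|_0^2$ for all $x\in W$.

(c) We have $|x^\top(Q-R)x|\le\omega(\delta)|x|_0^2$ for all $x\in W_0$, and $|e^\top Qe-m^\top Rm|\le\omega(\delta)$.

*Proof.* The matrix $\hat\Sigma-S$ has rank at most $2\dim W_0=o(q)$. The two counts of eigenvalues follow by interlacing.

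Write $\|x\|_s^2=x^\top h_s(\Sigma_0)x$. Squeezing $\mathbf 1_b$ between continuous functions in (4.11), and using (4.8), gives
$$|P_bx|^2=(1+o_{\mathbb P}(1))\int_b\|x\|_s^2\,\mu(ds)\quad\text{uniformly in }x\in W.\tag{4.12}$$
This proves (a).

For (b), bound the indicator defining $P_{\rm rem}$ by a continuous function with values in $[0,1]$, supported within distance $\delta/2$ of that set. In (4.11), the part $h_s(\lambda)\mu(ds)$ contributes at most $\omega(\delta)|x|_0^2$ by (4.8). The atom $z(\lambda)$ is at distance $(|\theta|-\sqrt\gamma)^2/|\theta|$ from $[s_-,s_+]$, and it lies above $s_+$ if $\gamma\ge1$. It therefore contributes only when $|\theta|-\sqrt\gamma\le C\sqrt\delta$, and in that case $c(\lambda)/\lambda\le\omega(\delta)$.

For (c), note that
$$x^\top Qx=\sum_b\min_{t\in\mathbb R}|P_b(x-t\hat m)|^2 .$$
Fix a small $\varepsilon>2\delta$. Let $\mathcal I$ be the union of the cells at distance at least $\varepsilon$ from $s_\pm$. By (a), the other cells contribute at most $\omega(\varepsilon)|x|_0^2$ for $x\in W$. Within a cell of $\mathcal I$, the forms $\|\cdot\|_s^2$ agree up to a factor that tends to one as $\delta\to0$. Since $\hat m\in W$, (4.12) shows that the cells of $\mathcal I$ contribute
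$$\int_{\mathcal I}r_s(x)\,\mu(ds),\qquad r_s(x)=\min_t\|x-t\hat m\|_s^2,$$
up to a factor that tends to one as $n\to\infty$ and then $\delta\to0$.

The matrix $h_s(\Sigma_0)$ is the identity on $W_1^\perp$. So (4.9) gives, uniformly in $x\in W_1$ and $s\in\mathcal I\cap\operatorname{supp}\mu$,
$$r_s(x)=(1+o_{\mathbb P}(1))\min_t\big(\|x-tm\|_s^2+\gamma t^2\big)=(1+o_{\mathbb P}(1))\,x^\top\Big(h_s(\Sigma_0)^{-1}+\frac{mm^\top}\gamma\Big)^{-1}x.$$
Replacing $\Sigma_0$ by $\Sigma$ changes the last form by a factor $1+o(1)$, and produces the integrand of $x^\top Rx$. That integrand is at most $2\bar h(s)|x|_0^2$, and it is at most $\gamma$ when $x=m$. Its integral outside $\mathcal I$ is thus at most $\omega(\varepsilon)|x|_0^2$ in general, and at most $\omega(\varepsilon)$ when $x=m$.

Finally, $r_s(e)=r_s(m)$ because $e+m=\hat m$, and $|e|_0\le C$ with high probability. Letting $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$ proves both parts of (c). $\square$

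### Fourth step: continuity of $\Lambda$

For $0\preceq B\preceq I$, put $K=I-B$ and
$$A_B=I+K^{1/2}\Theta K^{1/2}=B+K^{1/2}\Sigma_0K^{1/2},\qquad\Phi(B)=\Lambda(A_B).$$
By (4.3), uniformly in the subspace $V$,
$$\Phi(R)=\Lambda(\Sigma^{(\gamma)})+o(1),\qquad\Phi(P_{V^\perp})=\Lambda(\Sigma_V)+o(1).\tag{4.13}$$
The next lemma is uniform in the small eigenvalues of $\Sigma$. This is why errors were measured in the norm $|\cdot|_0$.

**Lemma 4.3.** Let $0\preceq B,B'\preceq I$, and suppose that $|y^\top(B-B')y|\le\eta|y|_0^2$ for all $y\in W_0$. If $\eta\le1/C$, then $|\Phi(B)-\Phi(B')|\le C\sqrt\eta$.

*Proof.* Write $A=A_B$, $A'=A_{B'}$ and $\varepsilon=\eta^{1/4}$. Among the $k$ eigenpairs $(\lambda_i,v_i)$ of $A$ that enter $\Lambda(A)$, discard those with $|\lambda_i-1|<\varepsilon$. This loses at most $k\varepsilon^2$.

Each remaining eigenvector can be written as $v_i=K^{1/2}y_i$, with $y_i=\Theta K^{1/2}v_i/(\lambda_i-1)\in W_0$. For every $v$ we have $|K^{1/2}v|_0^2\le v^\top Av$, and so $|y_i|_0\le C_0\sqrt{\lambda_i}/\varepsilon$. For $y$ in the span of the $y_i$ and $v=K^{1/2}y$, it follows that
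$$|y|_0^2\le C\varepsilon^{-2}v^\top Av,\qquad|Ky|_0^2\le v^\top Av.$$

Put $v'=(I-B')^{1/2}y$ and $L=B-B'$. Then
$$|v'|^2-|v|^2=y^\top Ly,\qquad v'^\top A'v'-v^\top Av=y^\top Ly+2y^\top L\Theta Ky+y^\top L\Theta Ly.$$
By polarization, $|y^\top Ly'|\le\eta|y|_0|y'|_0$ on $W_0$. In particular $|P_{W_0}Ly|\le C\eta|y|_0$. Both differences are therefore at most $C\sqrt\eta\,v^\top Av$ in absolute value. Since $A\preceq C_0I$, the linear map $v\mapsto v'$ is injective and preserves Rayleigh quotients up to a factor $1+O(\sqrt\eta)$.

Apply the Courant–Fischer theorem separately to the retained eigenvalues above one and below one. To each $\lambda_i>1$ it associates an eigenvalue of $A'$ that is at least $(1-C\sqrt\eta)\lambda_i>1$. To each $\lambda_i<1$ it associates one that is at most $(1+C\sqrt\eta)\lambda_i<1$. These eigenvalues have distinct indices, so $\Lambda(A')\ge\Lambda(A)-C\sqrt\eta$. Exchanging $B$ and $B'$ completes the proof. $\square$

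### Fifth step: the upper bound

Let $V$ be the subspace of Algorithm 1. It contains $\hat m$, so $|P_{V^\perp}m|=|P_{V^\perp}e|$. For large $n$, each cell is a union of intervals $[j/q,(j+1)/q)$, so $V$ contains every $P_b\hat m$. By Lemma 4.2(b), $V$ then contains the kernel of the projector $B=Q+P_{\rm rem}$ with high probability. Equations (4.2) and (4.13) and Lemmas 4.2 and 4.3 give
$$J(V)\le e^\top Be+\Lambda(\Sigma)-\Phi(B)+o(1)\le2\Delta+\omega(\delta)+o(1).$$
As $\delta$ is arbitrary, $J(V)\le2\Delta+o_{\mathbb P}(1)$.

The subspace $V$ is independent of the last $M_2$ points, and
$$\dim V\le2q+q\|\hat\Sigma\|+1=o_{\mathbb P}(M_2).$$
Apply (C) to those points, and the Gaussian facts to the subspace $\Sigma^{1/2}V$. Uniformly in $x\in V$,
$$x^\top\tilde\Sigma x=(1+o_{\mathbb P}(1))\,x^\top\Sigma x,\qquad\big(x^\top(\tilde a-m)\big)^2=o_{\mathbb P}(1)\,x^\top\Sigma x.$$
Consequently
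$$(P_Vm-\tilde a)^\top\tilde\Gamma^{-1}(P_Vm-\tilde a)\le|P_Vm-\tilde a|^2+\sum_{i\le k}\frac{(\tilde d_i^\top(\tilde a-m))^2}{\tilde\lambda_i}=o_{\mathbb P}(1).$$
Using also (4.3),
$$\operatorname{tr}\big((I-\tilde\Gamma^{-1})\Sigma\big)-\log\det\tilde\Gamma=\sum_{i\le k}\ell(\tilde\lambda_i)+o_{\mathbb P}(1)=\Lambda(\Sigma_V)+o_{\mathbb P}(1).$$
By (4.1), $2\mathcal E(\tilde a,\tilde\Gamma)=J(V)+o_{\mathbb P}(1)$. This proves (i).

### Sixth step: the lower bound

Compute $(\hat m,\hat\Sigma)$ from all $M$ points, and write $\Sigma_O=O\Sigma O^\top$. The objects $W_0$, $W$, $e$, $R$, $\Sigma_0$, $\Theta$ and $|\cdot|_0$ now refer to the rotated parameters. Lemma 4.2 holds conditionally on $O$, with a probability that does not depend on $O$.

Let $(a,\Gamma)$ be the output of the rule. For each cell, choose a subspace $T_b\subset U_b$ of dimension $k+1$ that contains $Q_ba$ and the range of $Q_b(\Gamma-I)$. This choice uses only the sample and the randomness of the rule. We show that $T_b$ is almost orthogonal to $W$. The reason is that the likelihood is nearly invariant under rotations inside $U_b$.

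Condition on the sample and on the randomness of the rule, and assume $\dim U_b\ge n\mu(b)/2$. The conditional law $\mathbb Q$ of $O$ has the following density with respect to Haar measure:
$$p(O)\propto\exp\Big(-\frac M2\big[\operatorname{tr}(\Sigma_O^{-1}\hat\Sigma)+(\hat m-Om)^\top\Sigma_O^{-1}(\hat m-Om)\big]\Big).$$
Fix $t>0$. For a subspace $T\subset U_b$ of dimension $k+1$, let $\mathcal B(T)$ be the set of those $O$ for which
$$|P_bx|^2\le w_b|x|_0^2\ \text{ for all }x\in W,\qquad\text{and}\qquad\|P_TP_{Q_bW}\|^2>t.$$

Let $H$ be an orthogonal matrix that maps $T$ to $T_b$ and is the identity on $(T+T_b)^\perp$. It fixes $\hat m$ and commutes with $P_b$ and $Q_b$. Replacing $O$ by $HO$ replaces $W$ by $HW$ and transports the norm $|\cdot|_0$. Hence $H\mathcal B(T)=\mathcal B(T_b)$.

We compare $p(HO)$ with $p(O)$ for $O\in\mathcal B(T)$. The term involving $\hat m$ is unchanged. The matrix $H^\top\hat\Sigma H-\hat\Sigma$ is traceless, is supported on the range of $P_b$, and has rank at most $4(k+1)$. Its norm is at most $\delta$, because the eigenvalues of $\hat\Sigma$ on that range lie in $b$. Moreover,
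$$\Sigma_O^{-1}-I=-\Sigma_0^{-1/2}\Theta\Sigma_0^{-1/2}+o(1).$$
The first condition defining $\mathcal B(T)$ therefore gives $\|P_b(\Sigma_O^{-1}-I)P_b\|\le2C_0w_b$ for large $n$. It follows that $|\log p(HO)-\log p(O)|\le Cn\delta w_b$. By invariance of Haar measure,
$$\mathbb Q(\mathcal B(T_b))\le e^{Cn\delta w_b}\,\mathbb Q(\mathcal B(T)).$$

Average this inequality over a uniformly distributed $T$. For fixed $O$, the subspace $Q_bW$ has dimension $o(n)$. If $O\in\mathcal B(T)$, then some vector $u$ of a random orthonormal basis of $T$ satisfies $|P_{Q_bW}u|^2>t/(k+1)$. Concentration on the unit sphere of $U_b$ gives, for large $n$,
$$\mathbb Q(\mathcal B(T_b))\le C\exp\big(Cn\delta w_b-n\mu(b)t/C\big).$$
This tends to zero for $t=t_b:=2C^2\delta w_b/\mu(b)$.

There are finitely many cells. Let $T_*=\bigoplus_bT_b$. By Lemma 4.2(a), with high probability,
$$|P_{T_*}x|^2\le\sum_b\min(1,t_b)\,w_b\,|x|_0^2\qquad\text{for all }x\in W.$$
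The sum $\sum_b\min(1,t_b)w_b$ is $\omega(\delta)$. Indeed, $t_b=O(\delta)$ uniformly over the cells at any fixed positive distance from $s_\pm$, and the other cells are controlled by the integrability of $\bar h$.

The kernel of the projector $B=Q-P_{T_*}$ contains $a$, $\hat m$ and the range of $\Gamma-I$. Equations (4.2) and (4.13) and Lemmas 4.2 and 4.3 now give, with high probability,
$$2\mathcal E(a,\Gamma)\ge J(\ker B)=e^\top Be+\Lambda(\Sigma)-\Phi(B)+o(1)\ge2\Delta-\omega(\delta)-o(1).$$
This proves (ii). $\square$

### Proof of Corollary 3.3

By (3.1), $m^\top Rm\le\gamma$. By (3.3), $c(\Sigma)\preceq I-R$, so $c(\Sigma)^{1/2}=(I-R)^{1/2}L$ for some $L$ with $\|L\|\le1$. Hence
$$c(\Sigma)(\Sigma-I)=L^\top(\Sigma^{(\gamma)}-I)L.$$
By the Courant–Fischer theorem, such a congruence moves the ordered positive and negative eigenvalues towards zero. Therefore $\Lambda(\Sigma^{(\gamma)})\ge\Lambda\big(I+c(\Sigma)(\Sigma-I)\big)$.

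Let $\gamma<1$ and $\theta=\lambda-1$. If $|\theta|\le\sqrt\gamma$, then
$$\ell(\lambda)\le\ell(1-\sqrt\gamma)+\ell(1+\sqrt\gamma)=-\log(1-\gamma).$$
If $|\theta|>\sqrt\gamma$, then $1+\theta c(\lambda)=\lambda\theta/(\theta+\gamma)$, and
$$\ell(\lambda)-\ell\big(1+\theta c(\lambda)\big)=-\log(1-\gamma)-\ell\Big(\frac{(1-\gamma)\theta}{\theta+\gamma}\Big).\tag{4.14}$$
Summing over the $k$ eigenvalues that enter $\Lambda(\Sigma)$ gives the upper bound.

For sharpness, let $\Sigma$ have $k$ eigenvalues equal to $\lambda<1$ and all others equal to one, and let $\Sigma m=m$. Then $m^\top Rm=\gamma|m|^2/(\gamma+|m|^2)$, and $I-R=c(\lambda)I$ on the eigenspace of $\lambda$. Let $|m|\to\infty$ and $\lambda\to0$. If $\gamma<1$, the last term of (4.14) tends to zero. If $\gamma\ge1$, then $c(\lambda)=0$ and $2\Delta\ge k\ell(\lambda)\to\infty$. $\square$

## 5. Analytical results on test cases

### 5.1. Two classes of integrands

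**Proposition 5.1.** Let $n/M\to\gamma\in(0,\infty)$. Assumption A holds in each of the following cases.

(a) The ratio $\mathbb E_f[\phi^2]/E^2$ is bounded. This includes indicators of arbitrary measurable sets whose probabilities are bounded away from zero.

(b) We have $\gamma<1$, and $\phi$ is a log-concave function of $p\le n^{1/6}$ linear forms.

*Proof.* (a) Jensen's inequality gives
$$\tfrac12|m|^2+\tfrac12\operatorname{tr}\ell(\Sigma)=D(g^*,f)-D(g^*,g_{m,\Sigma})\le\log\big(\mathbb E_f[\phi^2]/E^2\big).$$
So $|m|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|\Sigma-I\|_F$ are bounded. Next,
$$\log_+(g^*/g_{m,\Sigma})\le\log_+(\phi/E)+|\log(f/g_{m,\Sigma})|.$$
The first term has a bounded exponential moment under $g^*$. The function $\log(f/g_{m,\Sigma})$ is a quadratic polynomial with bounded mean and variance under $f$. By hypercontractivity, its fifth absolute moment under $f$ is bounded. The Cauchy–Schwarz inequality then bounds its moment of order $5/2$ under $g^*$. Hence $\kappa=O(1)$.

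(b) The target is the product of a density on a subspace of dimension at most $p$ and a standard Gaussian density on the orthogonal complement. The Brascamp–Lieb inequality gives $\Sigma\preceq I$, so $\|\Sigma-I\|_F^2\le p$. An isotropic log-concave density on $\mathbb R^p$ is bounded by $2^{8p}p^{p/2}$, and the fifth moment of the norm under it is $O(p^{5/2})$ [19]. Thus $\kappa=O\big((p\log(p+1))^{5/2}\big)$, and any $\alpha\in(5/6,1)$ is suitable. $\square$

### 5.2. Test case: a rare half-space

Let $\gamma<1$, $k=1$ and $\phi(x)=\mathbf 1\{u^\top x\ge t\}$, with $|u|=1$ and $t=t_n\to\infty$ at any speed. This is the first test case of [1] with a diverging threshold. Proposition 5.1(b) applies. We have $m=|m|u$ and $\Sigma=I+(\lambda-1)uu^\top$, with $|m|\sim t$ and $\lambda\sim t^{-2}$ [7].

The vector $u$ is an eigenvector of $R$, with eigenvalue
$$\gamma\int\frac{\mu(ds)}{\gamma+|m|^2+(\lambda-1)(1-s/\lambda)}\sim\lambda\beta,\qquad\beta=\gamma\int\frac{\mu(ds)}{1+s}=\frac{\sqrt{4+\gamma^2}-2+\gamma}2.$$
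Hence
$$\Delta\to\tfrac12\big(\beta+\log(1+\beta)\big).\tag{5.1}$$

We compare this with the rules of [1] and [2], applied to the same sample with $k=1$. Both use $a=\hat m$ and $\Gamma=I+(v-1)dd^\top$, where $v=d^\top\hat\Sigma d$. Put
$$\psi=d^\top\Sigma d=\lambda+(1-\lambda)\big(1-(u^\top d)^2\big).$$
By (C), $v/\psi$ is bounded above and below with high probability.

- In [2], $d=\hat m/|\hat m|$. Equation (4.9) gives $\psi/\lambda\to1+\gamma$ in probability.
- In [1], $d$ is the first eigenvector of $\hat\Sigma$ in $\ell$-order. Since $u^\top\hat\Sigma u\to0$ and $\|\hat\Sigma\|$ is bounded, $d$ belongs to the smallest eigenvalue, which lies in no cell. Thus $1-(u^\top d)^2\ge\sum_b|P_bu|^2$. We have $(1-c(\lambda))/\lambda\to\gamma/(1-\gamma)$, so (4.7), (4.8) and (4.12) give $\psi/\lambda\ge1/(1-\gamma)-o_{\mathbb P}(1)$.

In both cases $v$ and $\psi$ tend to zero, so $\Gamma\preceq I$ with high probability. Then (4.1) yields
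$$\mathcal E(a,\Gamma)\ge\tfrac12\big(|e|^2+\ell(\lambda)-\ell(\psi)\big)\ge\tfrac12\big(\gamma+\log(1+\gamma)\big)-o_{\mathbb P}(1).$$
Since $\beta<\gamma$, both rules are strictly suboptimal. Since $\beta\sim\gamma/2$ as $\gamma\to0$, their excess is at least twice the optimum to first order in $\gamma$. At the ratio $\gamma=0.2$ used in [1], the limit (5.1) is $0.102$, against at least $0.191$ for either rule.

## 6. Conclusion

Theorem 3.1 extends the optimal projection of [1] from known moments to a sample of size proportional to the dimension. The effect of sampling is described exactly by the matrix $R$. The theorem also settles the choice between the empirical mean and the empirical eigenvectors. In general neither is optimal, and the optimum is reached by splitting the mean along the empirical spectrum and combining the pieces with the extreme eigenvectors.

The result has four limitations.

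1. It is asymptotic with $k$ fixed. We give no convergence rate and report no simulations.
2. The lower bound is a minimax statement, attained at Gaussian targets. A rule adapted to a particular non-Gaussian shape, or one that uses values or gradients of $\phi$, may do better.
3. As in [1], the sample is drawn exactly from $g^*$. Weighted samples behave differently [6].
4. The criterion is the KL divergence, and not the variance of (2.1).
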